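# Breakdown and Consistency of the Robust "Wp" Smoother: A Threshold at log²

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mächler's "Wp" smoother bounds the number of inflection points and penalizes the relative change of curvature. It was proposed together with Huber's loss as a protection against outliers. We determine how robust its global minimizers can be, for equispaced designs.

One outlier causes breakdown whenever the loss grows faster than $\log^2 t$, hence for every convex loss. For subadditive losses of order $\log^2t$, an explicit equation gives the breakdown point up to a bounded number of observations. For order $\log^a t$ with $0<a<2$, it tends to $1/2$. With Mächler's higher order penalties it is $1/n$ for every unbounded loss.

Now let the errors be symmetric and unimodal, let the curve have a known number of at least two inflection points, and let the smoothing parameter $\lambda_n=o(n)$ be nondecreasing. Then "Wp" with Huber's loss is consistent *if and only if* $nP(|\varepsilon|>n\lambda_n)\to0$. With the Cauchy loss, no tail condition is needed.

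*AMS subject classifications.* Primary 62G35; secondary 62G08, 62G20.
*Key words and phrases.* Breakdown point; Inflection point; Maximum penalized likelihood; Heavy tails.

## 1 Introduction

The usual way to make a smoother robust is to replace squared residuals by a loss $\rho$ with bounded derivative. For smoothing splines this works well (Huber, 1979; Cox, 1983), and optimal rates hold without any moments of the errors (Kalogridis, 2020). Mächler (1995) adopts the same device for his "Wp" smoother, and derives its differential equation for general $\rho$. His penalty, however, is unchanged when the curve is multiplied by a constant. It resists the *shape* that an outlier asks for, but not its *size*.

An example shows the effect. Take $n$ equispaced points $x_i$ in $[0,1]$ and a large interior observation $y_j$. The peak

$$f(x)=\frac{y_j}{1+16(n-1)^2(x-x_j)^2}$$

has two inflection points and "Wp" roughness at most $72\pi n$, whatever $y_j$ is. It passes through $y_j$, and its absolute values at the other design points add up to less than $|y_j|/4$. Under Huber's loss it therefore beats the true curve as soon as $|y_j|$ is large enough. A curve that spends its inflection points on such a peak can no longer follow the remaining data.

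The closest earlier result is that of Mizera and Müller (1999). In linear models with fixed design, they relate the breakdown point of an M-estimator to the variation exponent of $\rho$, and show that slowly varying losses attain the best equivariant value. We take from them the comparison with the zero function under subadditivity. For "Wp", slow variation is not enough, since the transition takes place *inside* that class.

Measuring breakdown by fitted values follows Stromberg and Ruppert (1992). Álvarez and Yohai (2011) study the breakdown of isotonic M-estimators. Baraud (2026) shows that one observation of large variance can make unimodal least squares inconsistent. Our peak acts similarly, although the loss is robust and the curve is penalized. We know of no earlier breakdown or heavy tail theory for "Wp", or for the monotone smoother of Ramsay (1998), which Theorem 1 also covers.

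**The estimator.** Let $x_i=(i-1)\Delta$ with $\Delta=1/(n-1)$, and call the intervals $[x_i,x_{i+1}]$ *cells*. Fix $\nu,k\ge1$ and a bound $q\ge0$ on the number of generalized inflection points. Put $d=\nu+q$. The class $\mathcal F$ consists of the functions on $[0,1]$ with

$$f^{(\nu)}=p\,e^{h},\qquad R[f]=\int_0^1 h^{(k)}(x)^2\,dx<\infty, \tag{1}$$

where $h$ lies in the Sobolev space $H^k$, and $\pm p$ is a monic polynomial of degree at most $q$ with all zeros in $[0,1]$. We include the polynomials of degree less than $\nu$, with $e^h=0$ and $R=0$. Write $f_i=f(x_i)$. For $\lambda>0$, the criterion is

$$J[f]=\sum_{i=1}^n\rho(y_i-f_i)+\lambda R[f]. \tag{2}$$

"Wp" itself has $\nu=2$, $k=1$. Ramsay's smoother has $\nu=k=1$, $q=0$.

A *fit* is any $\hat f\in\mathcal F$ with $J[\hat f]\le\inf_{\mathcal F}J+1$. Our results hold for every rule of selecting a fit, measurable where probabilities occur. In particular they cover exact minimizers whenever these exist.

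**Losses.** Throughout, $\rho$ is even, continuous, unbounded and nondecreasing on $[0,\infty)$, with $\rho(0)=0$. We call it *subadditive* if $\rho(s+t)\le\rho(s)+\rho(t)+L$ for some constant $L$. In that case

$$\rho(y-u)-\rho(y)\ \ge\ \max\{-\rho(u),\ \rho(u)-2\rho(y)\}-L. \tag{3}$$

Examples are Huber's loss, the Cauchy loss $\log(1+t^2)$, and $\log^2(1+|t|)$. The letters $c,C$ denote positive constants that may change from line to line.

Section 2 treats arbitrary outliers at fixed $n$. Section 3 treats random errors.

## 2 Breakdown Point and Growth of the Loss

Given data $y$, let $m^*$ be the least $m$ such that $\max_i|\hat f_i|$ can be made arbitrarily large by replacing $m$ of the $y_i$. The breakdown point is $m^*/n$ (Donoho and Huber, 1983).

For $0<\gamma<4$, put $\theta=2\arcsin(\sqrt\gamma/2)$ and $\beta=2\operatorname{arsinh}(\sqrt\gamma/2)$. Let $m_0(\gamma)$ be the root in $(0,\pi/(2\theta))$ of

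$$\tan(\theta/2)\,\tan(m\theta)=\tanh(\beta/2)\,\tanh\big((n-m)\beta\big). \tag{4}$$

It is unique by monotonicity, and $m_0<n/2$ because $\theta>\beta$. For $\gamma\ge4$, put $m_0=0$.

**Theorem 1.** *Let $n\ge2d+3$. For all data $y$ and all $\lambda>0$, the following hold.*

(i) *If $k=1$ and $\rho(t)/\log^2t\to\infty$, then $m^*=1$.*

(ii) *If $k=1$, $\rho$ is subadditive and $\rho(t)\sim\sigma\log^2t$ with $\sigma>0$, then, for $\gamma=\sigma\Delta/\lambda$,*
$$m_0(\gamma)-\lceil d/2\rceil\ \le\ m^*\ \le\ m_0(\gamma)+1 .$$

(iii) *If $k=1$, $\rho$ is subadditive and $\rho(t)\sim\sigma\log^at$ with $\sigma>0$ and $0<a<2$, then*
$$(n-d)/2\ \le\ m^*\ \le\ (n-d)/2+1 .$$

(iv) *If $k\ge2$, then $m^*=1$ for every $\rho$. For $k=2$, letting $y_n\to\infty$ also forces $\hat f^{(\nu)}\to0$ uniformly on $[0,x_{n-d-2}]$.*

Thus for $\nu=k=2$, a single outlier turns almost the whole fit into a straight line.

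The proof rests on three lemmas. The main one, Lemma 3, shows that $\log|f|$ behaves at all but $d$ design points like a function with Dirichlet energy at most about $R[f]$. This reduces (ii) to the sign of a quadratic form. Lemmas 2 and 4 are proved in Appendices A and B. The constants in Lemmas 2 and 3 depend only on $\nu$ and $q$.

**Lemma 2.** *Let $f\in\mathcal F$.*

(i) *Unless $f$ is constant, $f'$ has at most $d-1$ zeros. So $f$ has at most $d$ monotone pieces.*

(ii) *On every interval $I$ of length $\tau$,*
$$\max_I|f|\ \ge\ c\,\tau^\nu\max_I|p|\,\min_Ie^{h}\ \ge\ c'\tau^d\min_Ie^h .$$

(iii) *Between any $d+1$ consecutive design points there is a cell on which $|f|$ is bounded by its largest value at these points.*

**Lemma 3 (Envelope).** *Let $k=1$ and $0\ne f\in\mathcal F$. There is $\ell\in H^1$ with $\|\ell'\|_2\le1+\sqrt{R[f]}$ and $|f|\le e^\ell$, such that*

$$\log|f_i|\ \ge\ \ell(x_i)-d\log\big(n(1+R[f])\big)-C \tag{5}$$

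*for all but at most $d$ indices $i$.*

**Proof:** Define $\ell$ by

$$e^{2\ell}=\sum_{j<\nu}(f^{(j)})^2+e^{2h}.$$

Since $|p|\le1$ on $[0,1]$, the Cauchy–Schwarz inequality gives $|\sum_{j<\nu}f^{(j)}f^{(j+1)}|\le e^{2\ell}$. Hence $|\ell'|\le1+|h'|$, where the term $h'$ is absent if $e^h=0$.

Let $I$ have length $\tau=\Delta/(1+R[f])$. Then $h$ varies by at most $1$ on $I$, so Lemma 2(ii) gives $\max_Ie^h\le C\tau^{-d}\max_I|f|$. The interpolation inequality

$$\max_I|f^{(j)}|\le C\big(\tau^{-j}\max_I|f|+\tau^{\nu-j}\max_I|f^{(\nu)}|\big)$$

now yields $\max_Ie^\ell\le C\tau^{-d}\max_I|f|$. This proves (5) whenever $|f|\le|f_i|$ on one of the cells adjacent to $x_i$.

If two design points have no such cell, then the maximum of $|f|$ between them is attained in the interior, at a zero of $f'$. By Lemma 2(i), there are at most $d$ such design points. ∎

**Lemma 4.** *For integers $1\le m<n$, the form*

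$$Q_m(v)=\sum_{i<n}(v_{i+1}-v_i)^2+\gamma\sum_{i\le n-m}v_i^2-\gamma\sum_{i>n-m}v_i^2$$

*is positive definite if $m<m_0(\gamma)$, and takes negative values if $m>m_0(\gamma)$.*

We also use that sorting a vector does not increase $\sum(v_{i+1}-v_i)^2$. Indeed, each step of the original vector is a sum of gaps of the sorted one, and each gap occurs in some step.

**Proof of Theorem 1:** Constants may here depend on $n,y,\lambda$ and $\rho$.

(i) and (iv): Replace $y_n$ by $Y\to\infty$, and let $f(x)=Ye^{T(x-1)}$ with $T=\Delta^{-1}\log Y$. Then $f_n=Y$ and $|f_i|\le1$ for $i<n$. The function $h$ is linear, so $R[f]=T^2$ for $k=1$, and $R[f]=0$ for $k\ge2$.

In case (i), every fit therefore has $\rho(Y-\hat f_n)\le C\log^2Y$, which forces $\hat f_n\ge Y/2$ eventually. In case (iv), $J[\hat f]\le C$, so that $\hat f_n-Y$, the other fitted values and $R[\hat f]$ all stay bounded. In both cases $m^*=1$.

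Let $k=2$. For large $Y$, the fit is not a polynomial of degree less than $\nu$, and its $h$ equals $a_0+a_1x+O(1)$. By Lemma 2(ii) and (iii), $h\le C$ at some point $\xi\le x_{d+1}$ and at some point $\xi'\ge x_{n-d-1}$. If $a_1$ were bounded above along a sequence, then $\hat f^{(\nu)}$ would be bounded on $[x_{d+1},1]$. That interval contains $\nu$ design points with bounded fitted values, so $\hat f_n$ would be bounded too. Hence $a_1\to\infty$, and $h\le C-a_1\Delta\to-\infty$ on $[0,x_{n-d-2}]$.

(ii) and (iii), lower bounds: Let $a=2$ in case (ii). Suppose that $\max|\hat f_i|\to\infty$ along data sets altered on a fixed set $S$ of $m$ indices. From $J[\hat f]\le J[0]+1$ and (3),

$$\lambda R[\hat f]+\sum_{i\notin S}\rho(\hat f_i)-\sum_{i\in S}\rho(\hat f_i)\le C. \tag{6}$$

Let $\ell$ be the envelope of $\hat f$, and $T=\max_i\ell(x_i)\to\infty$. Along a subsequence, the exceptional set $Z$ of Lemma 3 is fixed, and $\ell(x_i)_+/T\to v_i$ with $\max v_i=1$. By (6), $R[\hat f]=O(T^a)$, so the error term in (5) is $o(T)$. Therefore $\rho(\hat f_i)\le\sigma T^a(v_i^a+o(1))$ for all $i$, with equality for $i\notin Z$. Moreover,

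$$\sum(v_{i+1}-v_i)^2\le\Delta\,\liminf R[\hat f]/T^2 .$$

If $a<2$, this gives $v\equiv1$. Dividing (6) by $\sigma T^a$ then shows $n-m-d\le m$.

If $a=2$, dividing (6) by $\lambda T^2/\Delta$ gives

$$\sum(v_{i+1}-v_i)^2+\gamma\sum_{i\notin S\cup Z}v_i^2-\gamma\sum_{i\in S}v_i^2\le0 .$$

We must show that $m'=m+\lceil d/2\rceil\ge m_0$, and may assume $m'<n/2$. Sort $v$ increasingly. The inequality then holds with its last two sums taken over $i\le n-m-d$ and over $i>n-m$. Of the $d$ indices in between, add the lower $\lfloor d/2\rfloor$ to the first of these sums and the others to the second. This does not increase the left side, so $Q_{m'}(v)\le0$. Lemma 4 gives $m'\ge m_0$.

(ii), upper bound: Let $m=\lfloor m_0\rfloor+1$ and choose $v$ with $Q_m(v)<0$. After taking absolute values and sorting, $v$ is nonnegative and nondecreasing. Let $V$ be its piecewise linear interpolant, and put

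$$f(x)=\int_0^x\frac{(x-t)^{\nu-1}}{(\nu-1)!}\,e^{TV(t)}\,dt,\qquad T\to\infty .$$

Then $R[f]=T^2\Delta^{-1}\sum(v_{i+1}-v_i)^2$, $f_1=0$, and $\log f_i=Tv_i+O(\log T)$ for $i\ge2$. Replace the last $m$ observations by the $f_i$. Any functions $g\in\mathcal F$ whose design values stay bounded satisfy

$$J[g]-J[f]\ \ge\ \lambda\Delta^{-1}T^2\big(-Q_m(v)-o(1)\big)\to\infty .$$

So the fits cannot stay bounded.

(iii), upper bound: The polynomial $f=Y\prod_{i\le d}(x-x_i)$ lies in $\mathcal F$ by Rolle's theorem, and $R[f]=0$. Replace the last $m=\lfloor(n-d)/2\rfloor+1$ observations by its values. For $g$ as before, $J[g]-J[f]\ge(2m-n+d-o(1))\rho(Y)\to\infty$ as $Y\to\infty$. ∎

**Corollary 5 (Critical Loss).** *In case (ii), let $n\to\infty$ and $\lambda=\lambda_n$. If $\sigma n/\lambda_n\to\kappa^2\in(0,\infty)$ with $\kappa>0$, then the breakdown point tends to the smallest positive root $\varepsilon^*$ of*

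$$\tan(\kappa\varepsilon^*)=\tanh\big(\kappa(1-\varepsilon^*)\big). \tag{7}$$

*If $\lambda_n=o(n)$ and $n\lambda_n\to\infty$, then $m^*\sim\frac\pi4\sqrt{n\lambda_n/\sigma}$.*

**Proof:** In both cases $\theta\sim\beta\sim\sqrt\gamma\to0$. In the first, $n\theta\to\kappa$, and (4) tends to (7). In the second, $(n-m_0)\beta\to\infty$, so $\tan(m_0\theta)\to1$. ∎

**Remark:** Equations of the form (7) are known from population dynamics, where they describe survival on a favourable patch at the end of a habitat (Cantrell and Cosner, 1991). Here the outliers form the patch.

**Remark:** The cubic smoothing spline with Huber's loss behaves quite differently. It satisfies (6) with $R=\int f''^2$. At breakdown, $\hat f/\max|\hat f_i|$ therefore has a straight line $P\neq0$ as a limit, with $\sum_{i\notin S}|P(x_i)|\le\sum_{i\in S}|P(x_i)|$. This requires a fixed positive fraction of outliers, for every $\lambda$.

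## 3 Heavy Tails as a Source of Outliers

Breakdown involves arbitrarily large observations, and may affect only a few fitted values. We now ask when random errors spoil a positive fraction of the curve. Let

$$y_i=f_0(x_i)+\varepsilon_i,\qquad f_0\in\mathcal F\ \text{fixed}.$$

Throughout this section we assume:

- The $\varepsilon_i$ are i.i.d., with an even density $g$ that is nonincreasing on $(0,\infty)$.
- The sequence $\lambda=\lambda_n$ is *admissible*: positive, nondecreasing and $o(n)$.
- The loss is subadditive, and $\psi=\rho'$ is continuous, positive and bounded on $(0,\infty)$.

The fit is *consistent* if $D_n(\hat f)\to0$ in probability, where

$$D_n(f)=\frac1n\sum_{i=1}^n\min\{1,|f_i-f_0(x_i)|\}.$$

This distance ignores any $o(n)$ fitted values. We call $f_0$ *saturated* if $q\ge\nu\ge2$ and $f_0^{(\nu)}$ has $q$ distinct zeros in $(0,1)$. For "Wp", this means that the bound $q\ge2$ equals the true number of inflection points. Define the critical size

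$$B_n=\lambda_nn\quad(k=1),\qquad B_n=\lambda_nn^3\quad(k=2),\qquad B_n=n\quad(k\ge3).$$

**Theorem 6 (Huber's Loss).** *Let $\rho$ be convex and $f_0$ saturated. The fit is consistent if and only if*

$$nP(|\varepsilon_1|>B_n)\to0. \tag{8}$$

*Moreover, for each $x^*\in(0,1)$ there are $K,\delta>0$ with the following property. If the observation nearest to $x^*$ is replaced by a value of modulus at least $KB_n$, then $P(D_n(\hat f)>\delta)\to1$.*

So "Wp" with Huber's loss and fixed $\lambda$ is inconsistent under Cauchy errors. For $\lambda_n\asymp n^{1/7}$, the usual order for a penalty on third derivatives, (8) reads $P(|\varepsilon_1|>t)=o(t^{-7/8})$.

**Corollary 7 (Limit of Tuning).** *In Theorem 6, some admissible sequence gives consistency if and only if $P(|\varepsilon_1|>t)=o(t^{-\alpha})$, where $\alpha=1/2$ for $k=1$, $\alpha=1/4$ for $k=2$, and $\alpha=1$ for $k\ge3$.*

**Proof:** For $k\ge3$ this is (8). Let $k\le2$. Necessity follows from $B_n=o(n^{2k})$. Conversely, let $P(|\varepsilon_1|>t)\le\omega(t)t^{-1/(2k)}$ with $\omega\downarrow0$. Then $\lambda_n=\max_{l\le n}\max\{1,l\omega(l)\}$ is admissible, and the left side of (8) is at most $\omega(n)^{1-1/(2k)}$. ∎

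The remedy is a slower loss, with the same threshold as in Theorem 1.

**Theorem 8 (Arbitrary Tails).**

(i) *If $k=1$ and $\rho(t)\sim\sigma\log^at$ with $\sigma>0$ and $0<a\le2$, then the fit is consistent for every $g$ and every $f_0\in\mathcal F$.*

(ii) *Suppose that either $k=1$ and $\rho(t)/\log^2t\to\infty$, or $k\ge3$. Then there is a density $g$ for which the fit is inconsistent at every saturated $f_0$, for every admissible $\lambda_n$.*

The proofs use three more lemmas. Put $t_n=n^{1/4}$. Call an index *wild* if $\rho(\varepsilon_i)>\rho(t_n)/5$, an event of probability $\pi_n\to0$. Define

$$\Lambda=\max\{\rho(t_n),\max_i\rho(\varepsilon_i)\},\qquad b_i=\min\{\rho(\hat f_i),\Lambda\}\,\mathbf 1_{[|\hat f_i|>t_n]},\qquad b^*=\max_{i\ \rm wild}b_i,$$

with $b^*=0$ if no index is wild.

**Lemma 9.** *Let $r_n\ge1$ satisfy $n\pi_n^{r_n}\to0$. If the fit is not consistent, then for some $\eta>0$ the probability of the following event does not tend to zero:*

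$$r_nb^*\ge\eta n\qquad\text{and}\qquad\tfrac14\sum b_i+\lambda_nR[\hat f]\le5d\,r_nb^*. \tag{9}$$

**Proof:** The function $M(u)=E[\rho(\varepsilon_1-u)-\rho(\varepsilon_1)]$ is even, and for $u>0$,

$$M'(u)=E\psi(u-\varepsilon_1)=\int_0^\infty\psi(t)\{g(t-u)-g(t+u)\}\,dt>0 .$$

Let $\bar f=\hat f$ where $|\hat f|\le t_n$, and $\bar f=f_0$ elsewhere. For large $n$,

$$\rho(y_i-\bar f_i)-\rho(\varepsilon_i)=\int_{-t_n}^{t_n}\big(\mathbf 1_{[\bar f_i>t]}-\mathbf 1_{[f_0(x_i)>t]}\big)\,\psi(t-y_i)\,dt .$$

By Lemma 2(i), these level sets are unions of at most $4d$ intervals. For each $t$, Doob's inequality bounds the expected maximum of the absolute centred partial sums of $\psi(t-y_i)$ by $C\sqrt n$. Integration over $t$ gives

$$\sum\{\rho(y_i-\bar f_i)-\rho(\varepsilon_i)\}=\sum M\big(\bar f_i-f_0(x_i)\big)+O_P(n^{3/4}).$$

Now consider the indices with $|\hat f_i|>t_n$. By (3), and since $\rho$ is Lipschitz and nonnegative, $\rho(y_i-\hat f_i)-\rho(\varepsilon_i)$ is at least $b_i/2$ if $i$ is not wild, and at least $-3b_i/2$ if it is wild, for large $n$.

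With probability tending to one, each index interval $I$ contains at most $|I|/8+r_n$ wild indices. Indeed, the contrary has probability at most $\sum_{l\ge1}n2^l\pi_n^{l/8+r_n}\to0$. Each set $\{i:b_i>t\}$ consists of at most $2d$ intervals, so integration over $0<t<b^*$ yields

$$\sum_{i\ \rm wild}b_i\le\tfrac18\sum b_i+2d\,r_nb^* .$$

From $J[\hat f]\le J[f_0]+1$ and $\lambda_nR[f_0]=o(n)$, we obtain

$$\sum M\big(\bar f_i-f_0(x_i)\big)+\tfrac14\sum b_i+\lambda_nR[\hat f]\ \le\ 4d\,r_nb^*+o_P(n).$$

If $r_nb^*=o_P(n)$, this implies consistency, because $b_i\ge\rho(t_n)$ wherever $\bar f_i\ne\hat f_i$. Otherwise it implies the assertion. ∎

The next two lemmas are deterministic and are proved in Appendix A.

**Lemma 10 (Price of a Peak).** *Let $k\le2$. For each $C_0$ there is $c>0$ with the following property. If $f\in\mathcal F$, $1/c\le j\le n-1/c$, $f_j\ne0$, and $|f_i|\le|f_j|/2$ for all but $C_0$ indices $i$, then $R[f]\ge cn^{2k-1}$.*

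**Lemma 11 (No Spare Inflection Points).** *Let $f_0$ be saturated and $\eta>0$ sufficiently small. There are $\delta,C>0$ such that, for large $n$, each $f\in\mathcal F$ with $D_n(f)\le\delta$ has two properties. First, $|f|\le C$ on $[\eta,1-\eta]$. Second, on each of $[0,\eta]$ and $[1-\eta,1]$, $f$ is within $C$ of a monotone function that vanishes at the inner endpoint.*

**Proof of Theorem 6:** Since $B_n/n$ is nondecreasing, $B_{\lfloor sn\rfloor}\le sB_n$ for $0<s<1$. Hence (8) is unaffected by multiplying $B_n$ by a positive constant. By convexity, $\rho(t)\sim\psi_\infty t$, where $\psi_\infty=\sup\psi$.

*Sufficiency.* Condition (8) gives $\Lambda=o_P(B_n)$. As $B_n=o(n^4)$, it also gives $P(|\varepsilon_1|>t)\le Ct^{-1/4}$, whence $\pi_n\le Cn^{-1/16}$. We apply Lemma 9 with $r_n=17$.

For $k\ge3$ we have $b^*\le\Lambda=o_P(n)$, so (9) has vanishing probability.

For $k\le2$, suppose that (9) holds, and choose a wild $j$ with $b_j=b^*$. For large $n$, every $i$ with $|\hat f_i|>|\hat f_j|/2$ has $b_i\ge b^*/3$. By (9), the number of these $i$ is bounded. With probability tending to one, no wild index lies within $\log n$ of $1$ or $n$. Lemma 10 and (9) then give

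$$cB_n\le\lambda_nR[\hat f]\le Cb^*\le C\Lambda,$$

an event of vanishing probability.

*Necessity.* Define the gain $G[f]=\sum\{\rho(y_i)-\rho(y_i-f_i)\}$. With $\delta$ from Lemma 11, we claim that

$$\sup\{G[f]:f\in\mathcal F,\ D_n(f)\le\delta\}\le Cn+O_P(1). \tag{10}$$

As $\rho$ is Lipschitz, it suffices to bound $\sum\{\rho(\varepsilon_i)-\rho(\varepsilon_i-u_i)\}$ over an end interval, for the monotone functions $u$ of Lemma 11. By symmetry, take the left end and $u\ge0$ nonincreasing. The sum equals

$$\int_0^\infty\sum_{i:\,u_i>t}\psi(\varepsilon_i-t)\,dt,$$

where each inner sum runs over an initial segment. The range $t\le1$ contributes at most $Cn$.

Since $E\psi(\varepsilon_1-1)<0$, the strong law gives a finite random $N$ such that $\sum_{i\le l}\psi(\varepsilon_i-1)\le0$ for all $l>N$. As $\psi$ is nondecreasing, the integrand for $t\ge1$ is at most $N\psi_\infty$, and it is nonpositive once also $t>\max_{i\le N}|\varepsilon_i|$. This proves (10).

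Next let $\phi(t)=(1+t^2)^{-1}$ if $k\le2$, and $\phi(t)=e^{-t^2}$ if $k\ge3$. Then $\phi^{(\nu)}$ is a polynomial of degree $\nu$ times $(1+t^2)^{-\nu-1}$ or $e^{-t^2}$, respectively. By Rolle's theorem, this polynomial has $\nu$ real zeros. Fix $A$ larger than their moduli and such that $\sum_{i\ne0}\phi(Ai)\le1/4$. For $1<j<n$, the peak $f(x)=y_j\phi(A(x-x_j)/\Delta)$ belongs to $\mathcal F$, and $\lambda_nR[f]\le CB_n$. Therefore

$$G[\hat f]\ \ge\ J[0]-J[f]-1\ \ge\ \rho(y_j)-\psi_\infty|y_j|/4-CB_n-1 .$$

For large $K$ and $|y_j|\ge KB_n$, this is at least $\psi_\infty KB_n/2$. Since $B_n\ge cn$, we can fix $K$ so that (10) then forces $D_n(\hat f)>\delta$, outside an event of probability $o(1)$. If (8) fails, such a $j$ exists with a probability that does not tend to zero.

For the last assertion, take $\eta<\min(x^*,1-x^*)$ in Lemma 11. The replaced observation then does not affect the proof of (10), and the same argument applies. ∎

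**Proof of Theorem 8:** (i): Apply Lemma 9 with $r_n=\log n$. We show that (9) is impossible for large $n$. Let $b_j=b^*$, and define $T$ by $\rho(e^T)=b^*$. Then (9) gives $b^*\le CT^2$, $T\ge n^{1/3}$ and $R[\hat f]\le CT^2\log n$.

The envelope of $\hat f$ satisfies $\ell(x_j)\ge T$. By the Cauchy–Schwarz inequality, $\ell\ge T/2$ within distance $c/\log n$ of $x_j$. By (5), at least $cn/\log n$ indices have $\log|\hat f_i|\ge T/3$, and hence $b_i\ge cb^*$. Thus $\sum b_i\ge cb^*n/\log n$, which contradicts (9).

(ii): Let $n_l=2^{l^2}$. Let $g$ be the mixture of the uniform densities on $[-u_l,u_l]$ with weights $1/n_l$ for $l\ge1$, the remaining weight going to $u_0=1$. The increasing sequence $u_l\to\infty$ is chosen below.

For $n=n_l$ and large $l$, the following event has probability bounded away from zero. One error $\varepsilon_j$, with $x_j\in[1/3,2/3]$, lies in $[u_l/2,u_l]$, and all others have modulus at most $u_{l-1}$. On this event, $u_l/3\le y_j\le2u_l$ for large $l$. The function

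$$f(x)=y_j\exp\{-(x-x_j)^2\Delta^{-2}\log y_j\}$$

then lies in $\mathcal F$, interpolates $y_j$, and is at most $1$ at the other design points. Hence, for large $l$,

$$J[f]\le n_l\,\rho(2u_{l-1})+4n_l^5\log^2(2u_l)\,\mathbf 1_{[k=1]} .$$

Choose $u_l$ so large that the right side is below $\rho(u_l/6)-1$. Then $\hat f_j\ge u_l/6$, and Lemma 11 gives $D_n(\hat f)>\delta$. ∎

## 4 Summary

For the "Wp" penalty, a bounded $\psi$ does not ensure robustness. The penalty charges only order $\log^2Y$ for reaching a value $Y$, so a loss that grows faster follows a single outlier. Among subadditive losses of order $\log^at$, a breakdown point near $1/2$ is obtained for $a<2$, and equation (4) describes the transition at $a=2$. The Cauchy loss gives both this high breakdown point and, in the setting of Section 3, consistency for arbitrary tails. For $k\ge2$, no unbounded loss raises the breakdown point above $1/n$.

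These results concern global minimization with an equispaced design and a fixed residual scale. They make no claim about other solutions of Mächler's differential equation, or about rates of convergence.

## Appendix A Shape Lemmas

**Proof of Lemma 2:** (i) follows from Rolle's theorem, since $f^{(\nu)}$ has at most $q$ zeros or vanishes identically. For (iii), one of the $d$ cells has no turning point of $f$ in its interior.

For (ii), Markov's inequality gives a subinterval of length $c\tau$ on which $|p|\ge\frac12\max_I|p|$. Apply the mean value theorem to the $\nu$-th difference of $f$ over that subinterval. Finally, $\max_I|p|\ge c\tau^q$, because $\pm p$ is monic and $\tau\le1$. ∎

**Proof of Lemma 10:** Suppose the lemma is false. Rescaling counterexamples by $u(t)=f(x_j+t\Delta)/f_j$ gives functions $u_l$, on intervals that exhaust $\mathbb R$, with $u_l(0)=1$. By a diagonal argument, we may assume that there is a finite set $E\subset\mathbb Z$ such that each integer $i\notin E$ has $|u_l(i)|\le1/2$ for large $l$.

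We claim that a subsequence of $u_l^{(\nu)}$ converges locally uniformly to $P(t)e^{st}$, for some polynomial $P$ and real $s$. This is clear if $u_l^{(\nu)}=0$ infinitely often. Otherwise write $u_l^{(\nu)}=p_le^{h_l}$, normalized by $\max_{[0,1]}|p_l|=1$. Since $\int(h_l^{(k)})^2=\Delta^{2k-1}R[f]\to0$ and $k\le2$,

$$h_l(t)=a_l+s_lt+o(1)\quad\text{locally uniformly.}$$

After reflection and passage to a subsequence, $p_l$ converges to a nonzero polynomial and $0\le s_l\to s\in[0,\infty]$.

Fix a positive integer $X>\max E$. Lemma 2(iii) and the first inequality of Lemma 2(ii) are invariant under our rescaling. Applied to the points $X,\dots,X+d$, they show that $h_l\le C_X$ somewhere in $[X,X+d]$. Thus $a_l+s_lX\le C_X+1$ for large $l$. If $s<\infty$, then $e^{a_l}$ is bounded, and the claim follows. If $s=\infty$, then $u_l^{(\nu)}\to0$ locally uniformly on $(-\infty,X-1]$ for every such $X$, and the claim holds with $P=0$.

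As the $u_l$ are bounded at $\nu$ points, a further subsequence converges to $u=P_1+P_2e^{st}$, with polynomials $P_1,P_2$ and finite $s$. This limit is bounded on $\mathbb Z$, hence constant. But $u(0)=1$, while $|u(i)|\le1/2$ for $i\notin E$. ∎

**Proof of Lemma 11:** Let $w_1<\dots<w_q$ be the zeros of $f_0^{(\nu)}$. Take $4\eta$ smaller than all gaps between $0,w_1,\dots,w_q,1$. It suffices to prove the bounds eventually along every sequence with $n\to\infty$ and $D_n(f)\to0$.

Every fixed interval then contains design points at which $f-f_0\to0$. Taking divided differences at well separated points of this kind, we find that for each $r\le\nu$, every fixed interval contains points at which $(f-f_0)^{(r)}\to0$.

With $r=\nu$, this shows that $f^{(\nu)}$ has sign changes converging to each $w_j$. As $\deg p\le q$, it has no other zeros. So $f^{(\nu-1)}$ is monotone on the intervals they determine. It is bounded at some point of every fixed interval, and therefore on compact subsets of $(0,1)\setminus\{w_1,\dots,w_q\}$. By integration, the same holds for the lower derivatives.

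On $[w_j-\eta,w_j+\eta]$, the function $f^{(\nu-1)}$ has one turning point and bounded end values. It is therefore bounded above or bounded below. Its integral is an increment of $f^{(\nu-2)}$, and is bounded. Hence $\int|f^{(\nu-1)}|$ is bounded on this interval, and so is $f$. This proves the first property.

On an end interval, subtract from $f$ its Taylor polynomial of degree $\nu-1$ at the inner endpoint. This polynomial is bounded. The remainder is monotone, because $f^{(\nu)}$ keeps its sign there. ∎

## Appendix B The Quadratic Form

**Proof of Lemma 4:** The forms $Q_m$ decrease with $m$. For $\gamma\ge4$, it suffices to note that $Q_1(0,\dots,0,1)=1-\gamma<0$. Let $\gamma<4$ and $N=n-m$.

Suppose that $u_0=u_1$, that $u_1,\dots,u_N>0$, and that $u_{i+1}-2u_i+u_{i-1}=su_i$ for $1\le i\le N$. Comparison of coefficients gives the identity

$$\sum_{i<N}(v_{i+1}-v_i)^2+s\sum_{i\le N}v_i^2=\sum_{i<N}u_iu_{i+1}\Big(\frac{v_{i+1}}{u_{i+1}}-\frac{v_i}{u_i}\Big)^2+\Big(\frac{u_{N+1}}{u_N}-1\Big)v_N^2 .$$

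Apply it to the first $N$ coordinates, with $s=\gamma$ and $u_i=\cosh((i-\frac12)\beta)$. If $(m-\frac12)\theta<\pi/2$, apply it also to the last $m$ coordinates in reverse order, with $s=-\gamma$ and $u_i=\cos((i-\frac12)\theta)$. Then $Q_m$ is a sum of squares plus

$$A v_N^2-2v_Nv_{N+1}+Bv_{N+1}^2,\qquad A=\frac{\cosh((N+\frac12)\beta)}{\cosh((N-\frac12)\beta)},\quad B=\frac{\cos((m+\frac12)\theta)}{\cos((m-\frac12)\theta)} .$$

Given $v_N$ and $v_{N+1}$, exactly one choice of the other coordinates makes the squares vanish. So $Q_m$ is positive definite if $AB>1$, and takes negative values if $AB<1$.

If $m\theta<\pi/2$, let $t$ and $t'$ be the left and right sides of (4). The addition formulas give $A=(1+t')/(1-t')$ and $B=(1-t)/(1+t)$. Thus $AB-1$ has the sign of $t'-t$, which is the sign of $m_0-m$.

If $m\theta\ge\pi/2$, let $m_1\le m$ be the least positive integer with $(m_1+\frac12)\theta\ge\pi/2$. The decomposition applies to $m_1$ and has $B\le0$. Hence $Q_{m_1}$ takes negative values, and so does $Q_m$. ∎
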